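# Power Mean Estimation in Stochastic Game Trees: The Depth Exponent up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte-Carlo Tree Search (MCTS) can back up values with a power mean, which interpolates between the average and the maximum. Existing guarantees concern one player at a fixed depth. We study how the cost grows with the depth $H$ when an adversary is present.

We consider stochastic game trees with payoffs in $[1,R]$ whose backups are power means with fixed weights and orders in $[r,p]$, where $-p\le r<p$. Regularized simultaneous moves are also allowed. The simulator can be restarted at visited nodes. For fixed orders, payoff range, number of actions and relative accuracy $\varepsilon\le 1/(8p)$, our algorithm estimates the backed-up root value with $H^{5L+o(1)}$ calls, whatever the number of states. Here $L$ is an explicit integer independent of $H$. When $L\ge4$, every algorithm needs $\Omega(H^{(L-3)/4})$ calls, even on deterministic binary trees.

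The exponent grows like $\log\log(1/\varepsilon)$ in the accuracy. In the payoff range it grows like $\log\log R$ if $r>0$, like $\log R/\log\log R$ if $r=0$, and like $\log R$ if $r<0$. As an application, the unregularized value of a zero-sum stochastic game with bounded total payoff can be estimated to fixed accuracy with polynomially many calls, provided both players have priors within bounded Kullback–Leibler (KL) divergence of optimal strategies.

## 1 Introduction

MCTS plans by sampling trajectories and passing their outcomes up a search tree. Its best-known instance, UCT (Kocsis and Szepesvári, 2006), passes up averages. Coulom (2006) observed that averages are too low and maxima too high, and Dam et al. (2020) proposed the power mean as a compromise.

Building on Shah et al. (2022), Dam, Maillard and Kaufmann (2024) gave an $O(n^{-1/2})$ error bound for power mean backups after $n$ trajectories in a stochastic Markov decision process (MDP). Tran et al. (2026) extended it to search graphs. This rate equals that of the average, and its constant depends on the depth. The dependence can be severe: Orseau and Munos (2024) show that UCT with a polynomial bonus can need doubly exponentially many trajectories. Dam, Maillard and Kaufmann leave adversarial problems to future work.

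For games, the power mean has an older history. Rivest (1987) replaced max and min by means of orders $p$ and $-p$, and used their derivatives to decide which leaf to expand. Evaluating a minimax tree takes exponentially many leaves (Saks and Wigderson, 1986). We ask whether power means remove this exponential cost.

The closest general results do not answer the question. Sparse sampling (Kearns et al., 2002) is exponential in the depth. Grill et al. (2019) treat entropy-regularized MDPs and games, and Meunier et al. (2025) treat entropy-regularized MDPs. Their bounds address the dependence on accuracy at a fixed discount. Lev-Yehudi and Indelman (2026) attack the horizon using transition densities. When all nodes have the same order, a change of variables makes the recursion linear (Kappen, 2005; Todorov, 2006), but no such change linearizes two different orders.

Our method uses nested rollouts (Cazenave, 2009). A nesting depth independent of the horizon is known to suffice for optimal stopping (Chen and Goldberg, 2018) and for attacks on coin-flipping protocols (Berman et al., 2014). We also draw on the iterative improvement of supersolutions (Chen and Glasserman, 2007), and on the view of policy iteration as Newton's method (Puterman and Brumelle, 1979). Our starting point is that raising values to the power $p$ makes every backup concave, including the adversary's. The game then behaves like a one-player problem, and we show that Newton's method solves it at a rate independent of the depth.

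We make three contributions. All assume fixed weights and a simulator with restarts.

1. We introduce Nested-Power-Search. At fixed orders, payoff range, number of actions and accuracy, it estimates the power mean value of a stochastic game with polynomially many calls in the depth (Theorem 1).
2. We prove that its exponent is optimal up to absolute constants (Theorem 2). The growth of the exponent changes when the lowest order crosses zero (Proposition 1). If payoffs may vanish, this point separates polynomial from exponential cost (Corollary 1).
3. At fixed regularization and accuracy, we obtain approximate equilibria of KL-regularized simultaneous-move games at polynomial cost. When both priors are close to optimal play, this also gives the true minimax value (Corollary 2).

## 2 Setting

**Backup operators.** For a positive function $x$ and a probability distribution $\mu$, let $M_t(x;\mu)=(\mathbb E_\mu x^t)^{1/t}$, with $M_0$ the geometric mean. This quantity is nondecreasing in $t$. Ratios of vectors are taken coordinatewise.

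**Definition 1.** A positive function $F$ of positive vectors, with $F(\mathbf 1)=1$, is a *backup of order $[r,p]$* if for every $x$ there is a distribution $\mu(x)$ such that
$$M_r(y/x;\mu(x))\le \frac{F(y)}{F(x)}\le M_p(y/x;\mu(x))\qquad\text{for all }y. \tag{1}$$

In particular, $F(y)/F(x)$ lies between the smallest and largest coordinates of $y/x$. So $F$ is monotone and homogeneous. There are two main examples.

*Power means.* For $t\in[r,p]$, the mean $M_t(\cdot\,;\pi_0)$ has order $[r,p]$. Take $\mu_i\propto\pi_0(i)x_i^t$. The middle term of (1) then equals $M_t(y/x;\mu)$.

*Simultaneous moves.* For $r<0<p$, priors $\pi_0,\nu_0$ and a positive matrix $x$, let
$$\log F(x)=\max_\pi\min_\nu\Big\{\mathbb E_{\pi\otimes\nu}\log x-\tfrac1p\mathrm{KL}(\pi\|\pi_0)+\tfrac1{|r|}\mathrm{KL}(\nu\|\nu_0)\Big\}. \tag{2}$$
This equals $M_p$ when only the row matters, and $M_r$ when only the column matters. It has order $[r,p]$ by Lemma 3.

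**Stochastic game trees.** A game is a tree of depth at most $H$ with root $s_0$ and three kinds of nodes.

- A *leaf* has a payoff $f(s)\in[1,R]$.
- An *explicit node* has at most $K$ children, where $K\ge2$, and a backup $F_s$ of order $[r,p]$.
- A *sampled node* has a distribution $P_s$ on countably many children, and the backup $F_s=M_{t_s}(\cdot\,;P_s)$ with $t_s\in[r,p]$.

For a function $U$ on nodes, $F_s(U)$ denotes the backup of its values at the children of $s$. At a leaf we set $F_s(U)=f(s)$. The value is defined by $V(s)=F_s(V)$.

A random transition is a sampled node of order 1. So is a random payoff. A discounted reward is an explicit node of order 1, with weight $1-\gamma$ on a leaf and weight $\gamma$ on the continuation. A stochastic MDP with power mean backups of order $p>1$ therefore has $r=1$. An adversary corresponds to $r<1$.

**Formalization.** A simulator call may be made at any node already reached. At a leaf it returns the payoff. At an explicit node it returns the children and the backup, for which we assume that $F_s(x)$ and $\mu(x)$ can be evaluated. At a sampled node it returns $t_s$ and a fresh draw from $P_s$.

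We want an estimate $\widehat V$ such that
$$\mathbb P\big(|\log\widehat V-\log V(s_0)|\le\varepsilon\big)\ge 2/3. \tag{3}$$
If $T(H)$ is the least worst-case number of calls needed, the *depth exponent* is $\limsup_{H\to\infty}\log T(H)/\log H$.

We assume $-p\le r<p$, $R>1$ and $0<p\varepsilon\le1/8$. Taking reciprocals turns order $[r,p]$ into $[-p,-r]$, so the condition $r\ge-p$ loses no generality. Put
$$\alpha=r/p\in[-1,1),\qquad \rho_0=R^p,\qquad\delta=p\varepsilon .$$
Let $\lambda_t(x)=(x^t-1)/t$, with $\lambda_0=\log$. This is nondecreasing in $t$. Write $\lambda=\lambda_\alpha$ and define
$$\Psi(\rho)=\frac{\rho}{1+\lambda(\rho)},\qquad L=\min\{k\ge0:\ \Psi^k(\rho_0)\le e^{\delta/2}\}, \tag{4}$$
where $\Psi^k$ is the $k$-th iterate. By Lemma 4, $\Psi$ is increasing, $1<\Psi(\rho)<\rho$ for $\rho>1$, and $L$ is finite.

In the algorithm and the proofs of the theorems, all values are raised to the power $p$. Payoffs then lie in $[1,\rho_0]$, backups have order $[\alpha,1]$, and the target accuracy is $\delta$.

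**Remark 1.** Power-UCT weights actions by visit counts, and its estimate tends to the optimal value. Here the weights are part of the game, for example a learned prior policy, and the target is the backed-up value $V$. Corollary 2 relates such values to optimal play.

## 3 Nested-Power-Search

We first describe an exact iteration and then its implementation by sampling.

### 3.1 Generic iteration

Call a positive function $U$ a *supersolution* if $U(s)\ge F_s(U)$ at every node. Backward induction gives $U\ge V$. The constant $\rho_0$ is a supersolution.

A supersolution defines a random walk down the tree. At $s$ the walk survives with probability $F_s(U)/U(s)$. If $s$ is not a leaf, it then moves to a child drawn from the distribution $\mu(U)$ of Definition 1. Let $\theta(s)$ be the probability that the walk started at $s$ survives to the end. The next iterate is
$$U^+(s)=U(s)\,\theta(s).$$
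Thus $U^+$ can be estimated at one node by walks that evaluate $U$ only along their paths and at the children of those nodes.

### 3.2 The algorithm

If $L=0$, returning $R$ suffices. Otherwise let $h(s)=H+1-\mathrm{depth}(s)$, so that $1\le h(s)\le 2H$. Set
$$B=2\rho_0,\qquad \eta=\frac{\delta}{96B^2LH},\qquad m=\Big\lceil C\,\frac{L^2B^4}{\eta^2}\log\frac{KLB}{\eta}\Big\rceil ,$$
where $C$ is a sufficiently large absolute constant. Every call below uses fresh randomness.

**Algorithm 1: Nested-Power-Search**

```
Estimate(k, s):
    for j = 0, ..., k-1:
        θ̂_j ← average of m calls to Walk(j, s)
    return ρ0 · exp(12 η k h(s)) · Π_j θ̂_j, clipped to [1, B]

Walk(k, s):
    u ← Estimate(k, s)
    if s is a leaf:
        return 1 with probability min{1, f(s)/u}, otherwise 0
    if s is explicit:
        (s_i) ← the children of s;  F̂ ← F_s
    if s is sampled:
        (s_i) ← m draws from P_s
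        F̂ ← the unweighted power mean of the same order as F_s
    x_i ← Estimate(k, s_i) for every i
    w ← min{1, F̂(x)/u}
    with probability 1 - w: return 0
    draw i from the distribution μ(x) of F̂
    return Walk(k, s_i)

Main:
    return Estimate(L, s0)^(1/p)
```

## 4 Theoretical analysis

We first show that one exact iteration improves an error ratio $\rho$ to $\Psi(\rho)$, at any depth. We then account for sampling and state the lower bound.

### 4.1 One level of nesting

**Lemma 1.** For $\rho\ge1$, let $\chi(y)=1+c\lambda(y)$, where $c=\rho^\alpha/(1+\lambda(\rho))$.

- (i) On $[1/\rho,1]$ we have $0<\chi\le1$ and $0<\chi'\le\rho$.
- (ii) $\mathbb E_\mu\chi(y)=\chi(M_\alpha(y;\mu))$.
- (iii) If $0<v\le g\le u\le\rho v$, then $g\,\chi(v/g)\le u\,\chi(v/u)\le\Psi(\rho)\,v$.

*Proof.* Since $\lambda(1/t)=-t^{-\alpha}\lambda(t)$, we have $\chi(1/\rho)=1/(1+\lambda(\rho))$. Also $\chi(1)=1$. The derivative $\chi'(y)=cy^{\alpha-1}$ is largest at $1/\rho$, where it equals $\Psi(\rho)\le\rho$. This proves (i). Part (ii) holds because $\mathbb E_\mu\lambda(y)=\lambda(M_\alpha(y;\mu))$.

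For (iii), let $\varphi(t)=t\chi(1/t)$. Then
$$\varphi'(t)=1-c\,t^{-\alpha}(1+\lambda(t)),\qquad\varphi''(t)=-c(1-\alpha)t^{-\alpha-1}<0 .$$
As $\varphi'(\rho)=0$, the function $\varphi$ increases on $[1,\rho]$, up to $\varphi(\rho)=\Psi(\rho)$. Apply this to $g/v\le u/v\le\rho$. ∎

**Lemma 2.** If $U$ is a supersolution with $U\le\rho V$, then $U^+$ is a supersolution with $U^+\le\Psi(\rho)V$.

*Proof.* At a leaf, $U^+=f$. At an internal node, write $G=F_s(U)$ and $\mu=\mu(U)$. The upper bound in (1) gives $F_s(U^+)\le G\,\mathbb E_\mu\theta=U^+(s)$.

We prove $\theta\le\chi(V/U)$ by backward induction. At a leaf this is Lemma 1(iii) with $g=v$. At an internal node, $V(s)\le G\le U(s)$, and
$$\theta(s)\le\frac{G}{U(s)}\,\chi\big(M_\alpha(V/U;\mu)\big)\le\frac{G}{U(s)}\,\chi\Big(\frac{V(s)}G\Big)\le\chi\Big(\frac{V(s)}{U(s)}\Big).$$
The three steps use Lemma 1(ii), the lower bound in (1), and Lemma 1(iii). Hence $U^+\le U\chi(V/U)\le\Psi(\rho)V$. ∎

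### 4.2 Stochastic game trees

**Theorem 1.** In every game of Section 2, Nested-Power-Search satisfies (3) using at most
$$\big(KHR^p/(p\varepsilon)\big)^{O(L)}$$
calls, with an absolute constant in the exponent. For fixed $K,p,r,R,\varepsilon$, it uses $O\big(H^{5L}(\log H)^{2L}\big)$ calls.

*Proof.* Let $\theta_k(s)$ be the probability that `Walk`$(k,s)$ returns 1. For $k\le L$, define the deterministic functions
$$U_k(s)=\rho_0\,e^{12\eta kh(s)}\prod_{j<k}\theta_j(s).$$
Since $24\eta LH\le\log2$, the factor before the product is at most $B$. We show by induction on $k$ that
$$U_k\text{ is a supersolution, and }U_k\le\rho_kV\text{ for }\rho_k=e^{k\delta/(4L)}\Psi^k(\rho_0). \tag{5}$$
Note that $\rho_k\le B$. The case $k=0$ is clear. Assume (5) at levels $0,\dots,k$.

*Concentration.* For $j<k$ we have $1\le U_{j+1}\le B\theta_j$, so $\theta_j\ge1/B$. If each $\hat\theta_j$ is within $\eta/(2LB)$ of $\theta_j$, then `Estimate`$(k,s)$ is within a factor $e^\eta$ of $U_k(s)$. Clipping preserves this because $U_k\in[1,B]$. Hoeffding's inequality and a union bound give:

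**(E)** With probability at least $1-\eta$, any $K+m+1$ calls to `Estimate`$(k,\cdot)$ are all correct within a factor $e^\eta$.

For $|t|\le1$, the function $\lambda_t$ maps $[1,B]$ into $[0,B]$. Its derivative with respect to $\log x$ is at least $1/B$ there. Hoeffding's inequality applied to $\lambda_t(y)$ therefore gives:

**(S)** For a fixed function $y$ with values in $[1,B]$, $\hat F(y)$ is within a factor $e^\eta$ of $F_s(y)$ with probability at least $1-\eta$.

At explicit nodes (S) is trivial.

*The induction step.* Suppose $k<L$. Write $U=U_k$, $U'=U_{k+1}$ and $\theta=\theta_k$, and take $\chi$ from Lemma 1 with $\rho=\rho_k$. We prove by backward induction on the tree that
$$U'(s)\ge F_s(U'),\qquad\theta(s)\le\chi\big(V(s)/U(s)\big)+9B\eta\,h(s). \tag{6}$$

Let $s$ be internal, with $h=h(s)$ and $G=F_s(U)$. With $x$, $w$ and $\mu=\mu(x)$ as in the algorithm,
$$\theta(s)=\mathbb E[w\bar\theta],\qquad\text{where }\bar\theta=\sum_i\mu_i\theta(s_i).$$
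By (6) at the descendants of $s$, the function $U'$ lies in $[1,B]$ on the children. Let $\mathcal E$ be the event that (E) holds for $u$ and all the $x_i$, and that (S) holds for $U$, $U'$ and $V$. Its probability is at least $1-4\eta$.

On $\mathcal E$, the number $\hat F(x)$ is within a factor $e^{2\eta}$ of $G$. Since $G\le U(s)$, it follows that $w$ is within a factor $e^{3\eta}$ of $G/U(s)$.

For the first part of (6), the upper bound in (1) gives, on $\mathcal E$,
$$F_s(U')\le e^\eta\hat F(x)\sum_i\mu_i\frac{U'(s_i)}{x_i}\le e^{4\eta+12\eta(h-1)}G\bar\theta\le e^{-5\eta}e^{12\eta h}U(s)\,w\bar\theta .$$
Taking expectations yields $(1-4\eta)F_s(U')\le e^{-5\eta}U'(s)$. The claim follows because $e^{-5\eta}\le1-4\eta$ for our $\eta$.

For the second part, the lower bound in (1) gives, on $\mathcal E$,
$$M_\alpha(V/U;\mu)\le e^\eta\,\hat F(V)/\hat F(x)\le e^{4\eta}\,V(s)/G .$$
Both $M_\alpha(V/U;\mu)$ and $V(s)/G$ lie in $[1/\rho_k,1]$. By (6) at the children and Lemma 1(i)–(ii),
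$$\bar\theta\le\chi\big(V(s)/G\big)+5B\eta+9B\eta(h-1).$$
On $\mathcal E$ we also have $w\le\min\{1,G/U(s)+4\eta\}$. Off $\mathcal E$ we have $w\bar\theta\le1$. Hence
$$\theta(s)\le\frac G{U(s)}\chi\Big(\frac{V(s)}G\Big)+8\eta+5B\eta+9B\eta(h-1).$$
Lemma 1(iii) and $B\ge2$ now give (6). At a leaf the same bounds apply with $G=V(s)=f(s)$ and $\bar\theta=1$.

By (6) and Lemma 1(iii),
$$U'/V\le e^{24\eta H}\big(\Psi(\rho_k)+18B^2\eta H\big)\le e^{24B^2\eta H}\Psi(\rho_k)=e^{\delta/(4L)}\Psi(\rho_k).$$
Since $\lambda$ is increasing, $\Psi(a\rho)\le a\Psi(\rho)$ for $a\ge1$. The last expression is therefore at most $\rho_{k+1}$, which proves (5).

*Accuracy and cost.* At level $L$ we obtain
$$V\le U_L\le e^{3\delta/4}V. \tag{7}$$
Together with (E), this gives (3).

Let $T_k$ be the largest number of simulator calls made by `Estimate`$(k,\cdot)$, so $T_0=0$. A walk has at most $H+1$ steps. Each step makes at most $m$ simulator calls and $K+m+1$ calls to `Estimate`. Thus
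$$T_{k+1}\le T_k+m(H+1)(K+m+1)(1+T_k),$$
which gives $T_L\le(4Hm(K+m))^L$. For fixed parameters, $m=O(H^2\log H)$. In general, $m$ is polynomial in $KH\rho_0/\delta$, by Lemma 4(iii). ∎

### 4.3 Optimality of the exponent

An *alternating tree* is a complete binary tree whose levels alternate between the unweighted means $M_p$ and $M_r$. For $r=1$ it is an MDP with two actions and two equally likely successors.

**Theorem 2.** Fix $p,r,R,\varepsilon$ as in Section 2, with $L\ge4$. There is $c>0$ such that, for all sufficiently large $H$, any algorithm satisfying (3) on alternating trees with payoffs in $\{1,R\}$ reads at least $cH^{(L-3)/4}$ leaves in the worst case. This holds even with direct access to all leaves.

The proof is in Appendix C. Together, the theorems place the depth exponent in $[(L-3)/4,\ 5L]$. The next result describes $L$.

**Proposition 1.** Fix $\alpha=r/p$. For $D=p\log R\ge3$ and $p\varepsilon\le1/8$, up to constant factors depending only on $\alpha$,
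$$L\asymp\log\log\frac1{p\varepsilon}+\begin{cases}\log D,&r>0,\\ D/\log D,&r=0,\\ D,&r<0.\end{cases}$$
For Rivest's choice $r=-p$ and any $R^p\ge2$,
$$L=p\log_2R+\log_2\log\frac1{p\varepsilon}+O(1).$$

The proof is in Appendix B. For $r>0$, a similar two-phase count arises in the scaled Newton iteration for $p$-th roots (Gawlik and Nakatsukasa, 2019).

### 4.4 Consequences

**Corollary 1 (Payoffs that may vanish).** Fix $K$ and $r<p$ with $p>0$. Suppose all backups are power means with orders in $[r,p]$, payoffs lie in $[0,1]$, and the goal is additive error $\varepsilon$ with probability $2/3$.

- (i) If $r>0$, the depth exponent is $\Theta(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.
- (ii) If $r\le0$, then $\Omega(2^{H/2})$ calls are needed for every $\varepsilon<1/2$.

*Proof.* (i) Replace $f$ by $(f^r+\zeta)^{1/r}$. As a function of $f^r$, the quantity $V^r$ is a nested power mean with orders at least 1. By Minkowski's inequality it increases by at most $\zeta$. Some $\zeta=\varepsilon^{O(1)}$ thus changes $V$ by at most $\varepsilon/2$ and gives a payoff ratio $R=\varepsilon^{-O(1)}$. Apply Theorem 1 and Proposition 1.

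Conversely, with payoffs in $\{\sqrt\varepsilon,1\}$ and $\varepsilon$ small, additive error $\varepsilon$ implies logarithmic error at most $2\sqrt\varepsilon$. Apply Theorem 2 and Proposition 1.

(ii) A mean of order $r\le0$ vanishes when one argument does. Compare two alternating trees. In the first, all payoffs are 1. In the second, mark a uniformly random child of every $M_r$ node, and give payoff 0 to the leaves that follow all marks on their paths. The values are 1 and 0. Any $T$ leaves read in the first tree include a zero of the second with probability at most $T2^{-\lfloor H/2\rfloor}$. This probability must be at least $1/3$. ∎

Now consider a zero-sum stochastic game with $H$ stages, countably many states and observed histories. The players move simultaneously. Each has at most $A$ actions and a known prior at every history. The total payoff $g$ to the maximizer lies in $[0,1]$. Let $\mathrm{KL}_1$ and $\mathrm{KL}_2$ be the divergences of the two players' mixed actions from their priors, summed along the play. Define
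$$J_\beta(\pi,\nu)=\mathbb E\big[g-\mathrm{KL}_1/\beta+\mathrm{KL}_2/\beta\big].$$
Let $v_\beta$ be the value of this regularized game, and $v^\star$ the value of the original game.

**Corollary 2 (Simultaneous moves).** Let $\beta\ge1$ and $\varepsilon\le1/8$, and put $T=(AHe^\beta/\varepsilon)^{O(\beta+\log\log(1/\varepsilon))}$.

- (i) With $T$ calls one can estimate $v_\beta$ within $\varepsilon$, with probability at least $2/3$. Each player has a strategy that uses $T$ calls per move and secures $v_\beta$ within $\varepsilon$ in the regularized game, against every opponent.
- (ii) Suppose each player has an optimal strategy in the original game whose expected total divergence is at most $\kappa$ against every opponent. Take $\beta=\max\{1,\kappa/\varepsilon\}$. Then the same estimate is within $2\varepsilon$ of $v^\star$. The strategies secure $v^\star$ within $3\varepsilon$ against every opponent whose expected total divergence is at most $\kappa$.

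*Proof.* Use the tree of histories, with payoffs $e^g$. Let moves be explicit nodes with backup (2) and $p=-r=\beta$. Let transitions be sampled nodes of order 0. Backward induction gives $\log V(s_0)=v_\beta$. Theorem 1 with $\delta=\varepsilon$, together with Proposition 1, gives the estimate.

We describe the minimizer's strategy in normalized units. At $s$, it obtains a matrix $x$ by calling `Estimate`$(L,\cdot)$ at the children. It then plays its saddle-point strategy $\nu$ for $x$. Let $\Delta$ be the largest logarithmic error in $x$. By (E) and clipping, $\mathbb E\Delta\le\eta+\eta\log B\le B\eta$. For every mixed action $\pi$,
$$\mathbb E_{\pi\otimes\nu}\log U_L-\mathrm{KL}(\pi\|\pi_0)+\mathrm{KL}(\nu\|\nu_0)\le\log F_s(x)+\Delta\le\log U_L(s)+2\Delta .$$
By convexity of KL, the mixed action $\bar\nu=\mathbb E\nu$ satisfies the same bound with $2B\eta$ in place of $2\Delta$. At transitions and leaves, the supersolution property applies without error. Summing along the play and using (7) gives, for every strategy $\pi$,
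$$\beta J_\beta(\pi,\bar\nu)\le\log U_L(s_0)+2B\eta H\le\beta v_\beta+\delta .$$
For the maximizer, exchange the players and replace $g$ by $1-g$. This proves (i).

Under the hypothesis of (ii), playing the optimal strategies in the regularized game shows that $|v_\beta-v^\star|\le\kappa/\beta\le\varepsilon$. If $\mathbb E\,\mathrm{KL}_1\le\kappa$, then
$$\mathbb Eg\le J_\beta(\pi,\bar\nu)+\kappa/\beta\le v^\star+3\varepsilon .$$
The other side is symmetric. ∎

## 5 Conclusion

With fixed weights, orders, payoff range and accuracy, power mean backups reduce the cost of evaluating a stochastic game from exponential to polynomial in the depth. The degree is determined, up to absolute constants, by iterating the single map $\Psi$. The geometric mean marks a sharp change in how an adversary affects this degree.

The results concern simulator complexity. The constants are large, and we report no experiments. It remains open to close the factor of about 20 between the two exponents, and to obtain comparable guarantees from an anytime algorithm that grows one tree.

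# Supplementary Material

## A Outline

Appendix B treats the simultaneous-move backup and the map $\Psi$, and proves Proposition 1. Appendix C proves Theorem 2.

## B Supporting Lemmas

**Lemma 3.** The backup (2) has order $[r,p]$, with $\mu(x)=\pi\otimes\nu$ for the saddle point $(\pi,\nu)$ at $x$.

*Proof.* A saddle point exists because the objective is continuous and concave–convex on the simplices supported by the priors. For a matrix $y$, let $\bar y_a=M_0(y_{a\cdot};\nu)$. Fixing $\nu$ and maximizing over the row player gives
$$F(y)\le e^{\mathrm{KL}(\nu\|\nu_0)/|r|}M_p(\bar y;\pi_0).$$
Equality holds at $y=x$, where the maximizer is $\pi_a\propto\pi_0(a)\bar x_a^p$. Dividing and using $M_0\le M_p$,
$$F(y)/F(x)\le M_p(\bar y/\bar x;\pi)\le M_p(y/x;\pi\otimes\nu).$$
Fixing $\pi$ instead and using $M_0\ge M_r$ gives the lower bound. ∎

**Lemma 4.** Let $\psi(u)=\log\Psi(e^u)$ for $u\ge0$.

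- (i) $\psi$ is increasing, and $0<\psi(u)<u$ for $u>0$.
- (ii) $\psi(u)\le u^2$ for all $u$, and $\psi(u)\ge(1-\alpha)u^2/8$ for $u\le1$.
- (iii) $1-1/\Psi(\rho)\le(1-1/\rho)^2$, with equality if $\alpha=-1$. Hence $L\le\log_2(\rho_0\log(1/\delta))+O(1)$.

*Proof.* With $\lambda=\lambda(e^u)$, we have
$$\psi(u)=u-\log(1+\lambda),\qquad \psi'(u)=\frac{(1-\alpha)\lambda}{1+\lambda}.$$
This gives (i). Since $1-e^{-u}\le\lambda\le e^u-1$, the ratio $\lambda/(1+\lambda)$ is at most $u$, and is at least $u/4$ when $u\le1$. Integrating gives (ii).

For (iii), use $\lambda(\rho)\ge1-1/\rho$, which is an equality at $\alpha=-1$. Iterating gives $1-1/\Psi^k(\rho_0)\le\exp(-2^k/\rho_0)$. ∎

*Proof of Proposition 1.* We count the iterations of $\psi$ from $D$ down to $\delta/2$. As $u\to\infty$:

- if $\alpha>0$, then $\psi(u)/u\to1-\alpha$;
- if $\alpha=0$, then $u-\psi(u)=\log(1+u)$;
- if $\alpha<0$, then $u-\psi(u)\to\log(1+1/|\alpha|)$.

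Reaching a large fixed constant therefore takes $\Theta(\log D)$, $\Theta(D/\log D)$ or $\Theta(D)$ steps, up to an additive constant. By Lemma 4(i), a bounded number of further steps reaches $[\psi(1/2),1/2]$. By Lemma 4(ii), the rest takes $\log_2\log(1/\delta)+O(1)$ steps. The additive constants can be absorbed because $L\ge1$.

For $\alpha=-1$, Lemma 4(iii) gives $1-1/\Psi^k(\rho_0)=(1-1/\rho_0)^{2^k}$. Solving for $k$ gives the last formula. ∎

**Lemma 5.** For every $\rho>1$, some distribution on $\{1,\rho\}$ with both weights positive satisfies $M_1/M_\alpha\ge\Psi^2(\rho)$.

*Proof.* Let $x=\Psi(\rho)$ and put weight $w=(x-1)/(\rho-1)$ on $\rho$. Then $M_1=x$, so it suffices to show $M_\alpha\le1+\lambda(x)$.

Let $a=\max\{0,-\alpha\}\in[0,1]$ and $y=1-1/x$. Expressions at $a=0$ are read as limits. We have $\rho=x(1+\lambda(\rho))$ and $1/\lambda(\rho)\ge a$. Therefore
$$\lambda_{-a}(M_\alpha)\le\lambda(M_\alpha)=w\lambda(\rho)=\frac{x-1}{x+(x-1)/\lambda(\rho)}\le\frac y{1+ay},$$
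which gives $M_\alpha\le(1+ay)^{1/a}$. On the other hand,
$$1+\lambda(x)\ge1+\lambda_{-a}(x)=1+\frac{1-(1-y)^a}a .$$
These two bounds both equal 1 at $y=0$. Their derivatives in $y$ satisfy
$$(1+ay)^{(1-a)/a}\le e^{(1-a)y}\le(1-y)^{a-1},$$
and the claim follows. ∎

## C Proof of the lower bound

We work with orders $1,\alpha$ and payoffs $1,\rho_0$. The tree is a stack of blocks. In each block only one player's moves matter, and it is expensive to find out whose.

**Construction.** Let $j=\lfloor(L-2)/2\rfloor\ge1$. Put $v_0^1=\rho_0$ and $v_0^0=1$. For $1\le k\le j$, apply Lemma 5 to the ratio $v_{k-1}^1/v_{k-1}^0$. This gives a distribution on these two numbers, with weight $w_k\in(0,1)$ on the larger. Let $v_k^1$ and $v_k^0$ be its means of orders $1$ and $\alpha$. By monotonicity of $\Psi$,
$$\log(v_j^1/v_j^0)\ge\log\Psi^{2j}(\rho_0)\ge\log\Psi^{L-2}(\rho_0)>2\delta. \tag{8}$$
If the last inequality failed, Lemma 4(ii) would give $\log\Psi^{L-1}(\rho_0)\le4\delta^2\le\delta/2$, contradicting (4).

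Choose $b_k$ so that a standard normal variable $Z$ exceeds it with probability $w_k$. For a constant $\Lambda$ chosen below, let
$$q_k(x)=\frac1{1+e^{-\Lambda(x-b_k)}}.$$
Set $n=\lfloor H/(2j)\rfloor$. We define a random tree of level $k$ and type $\omega\in\{0,1\}$, with depth $2nk$. At level 0 it is a leaf with payoff $v_0^\omega$. At level $k\ge1$ it is built as follows.

1. The top block has $n$ rounds. A round consists of a move $a\in\{\pm1\}$ at a node $s$ of order 1, followed by a move $a'\in\{\pm1\}$ at a node of order $\alpha$.
2. Each such node $s$ has an independent uniform sign $\sigma_s$. The round's increment is $\sigma_sa$ if $\omega=1$, and $\sigma_sa'$ if $\omega=0$.
3. For each of the $4^n$ exits $z$ of the block, $S(z)$ is the sum of the increments on its path.
4. Given the signs, each exit independently receives type 1 with probability $q_k(S(z)/\sqrt n)$, and type 0 otherwise. It is the root of an independent tree of level $k-1$ and that type.

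We pad the level-$j$ tree to depth $H$ with constant subtrees. This changes neither its value nor the information in a leaf.

**Lemma 6.** Let $e_k$ be the larger, over the two types $\omega$, of $\mathbb E|\log V-\log v_k^\omega|$ at the root of a level-$k$ tree. Then $\lim_{\Lambda\to\infty}\limsup_{n\to\infty}e_k=0$.

*Proof.* We have $e_0=0$. For $k\ge1$, condition on the signs of the top block. Let $y(z)$ be the true value at exit $z$. Define an ideal exit value by $x(z)=v_{k-1}^1$ if $S(z)>b_k\sqrt n$, and $x(z)=v_{k-1}^0$ otherwise.

With exit values $x$, the value of a node depends only on its depth and the sum of the increments determined so far. The idle player always has two children of equal value. So the root has value $M_t(x;\mathrm{unif})$, where $t=1$ if $\omega=1$ and $t=\alpha$ if $\omega=0$. Under the uniform distribution on exits, $S$ is a simple random walk, whatever the signs. By the central limit theorem, this root value tends to $v_k^\omega$.

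Apply (1) at every node of the block. This gives
$$M_\alpha(y/x;\mu)\le \frac{V}{M_t(x;\mathrm{unif})}\le M_1(y/x;\mu),$$
where $\mu(z)$ is the product of the local weights along the path to $z$. This product is proportional to $x(z)^t$, so $\mu(z)\le\rho_04^{-n}$.

Since $|\log(y/x)|\le\log\rho_0$ and $\alpha\ge-1$, the logarithm of the middle term is at most $\rho_0\mathbb E_\mu|\log(y/x)|$ in absolute value. Its expected absolute value is thus at most
$$\rho_0^2\big(e_{k-1}+\tau_n\log\rho_0\big).$$
Here $\tau_n$ is the probability that the type of a uniform exit differs from its ideal type. As $n\to\infty$, it tends to $\mathbb E[(1+e^{\Lambda|Z-b_k|})^{-1}]$, which vanishes as $\Lambda\to\infty$. Induction on $k$ completes the proof. ∎

For an assignment $y$ of payoffs to a set of $|y|$ leaves, let $P_k^\omega(y)$ be its probability in a tree of level $k$ and type $\omega$. Define
$$d_k(y)=\min\big\{1,\ |\log(P_k^1(y)/P_k^0(y))|\big\}.$$
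At level 0 this is 1 for a nonempty assignment and 0 for the empty one. At higher levels both probabilities are positive.

**Lemma 7.** Every assignment satisfies $d_k(y)\le|y|\,(2\Lambda/\sqrt n)^k$.

*Proof.* The case $k=0$ is immediate. For $k\ge1$, let $y_z$ be the part of $y$ below exit $z$. Then
$$P_k^\omega(y)=\mathbb E_\sigma\prod_zg_z\big(S(z)/\sqrt n\big),\qquad g_z=q_kP_{k-1}^1(y_z)+(1-q_k)P_{k-1}^0(y_z).$$
Write $P^1,P^0$ for the two probabilities in $g_z$. Since $q_k'=\Lambda q_k(1-q_k)$ and $g_z\ge q_k(1-q_k)\max\{P^1,P^0\}$,
$$|(\log g_z)'|\le\Lambda\frac{|P^1-P^0|}{\max\{P^1,P^0\}}\le\Lambda d_{k-1}(y_z).$$
Put $u_z=\Lambda d_{k-1}(y_z)/\sqrt n$ and $u=\sum_zu_z$. By induction it suffices to show $d_k(y)\le2u$. This is trivial if $u>1/2$, so assume $u\le1/2$.

Pass from type 1 to type 0 by changing the increment from $\sigma_sa$ to $\sigma_sa'$, one node $s$ at a time. Fix $s$ and condition on all other signs. For each of its four grandchildren $i$, let $\xi_i\in\{\pm1\}$ be the increment leading to $i$. Let $u_i$ be the sum of $u_z$ over exits at or below $i$.

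Changing $\xi_i$ changes the logarithm of the product over these exits by at most $2u_i$. That product therefore has the form $c_i(1+\zeta_i\xi_i)$, with $c_i>0$ and $|\zeta_i|\le\tanh u_i\le u_i$. Neither $c_i$ nor $\zeta_i$ depends on the rule used at $s$.

Under either rule, averaging over $\sigma_s$ removes the odd terms of $\prod_i(1+\zeta_i\xi_i)$. The average differs from 1 by at most $2W_s$, where
$$W_s=\sum_{i<i'}u_iu_{i'}\le1/8 .$$
The conditional probabilities under the two rules are thus within a factor $e^{6W_s}$. The same holds after averaging over the other signs.

Each pair of exits separates in exactly one round, so $\sum_sW_s\le u^2/2$. Summing over $s$ gives $d_k(y)\le3u^2\le2u$. ∎

*Proof of Theorem 2.* By (8), choose $\zeta>0$ with $\log(v_j^1/v_j^0)>2\delta+2\zeta$. By Lemma 6 and Markov's inequality, we can fix $\Lambda$ so that, for all large $n$ and both types,
$$\mathbb P\big(|\log V-\log v_j^\omega|\le\zeta\big)\ge0.99 .$$
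An algorithm satisfying (3) then identifies each type with probability at least $0.66$. Its transcripts under the two types must be at total variation distance at least $0.32$.

Suppose it reads at most $T$ leaves, and put $d=T(2\Lambda/\sqrt n)^j$. Fix its internal randomness. A possible transcript occurs exactly when the leaves it lists have the listed payoffs, even though they were chosen adaptively. If $d<1$, Lemma 7 shows that every such transcript has likelihood ratio in $[e^{-d},e^d]$. The total variation distance is then at most $d$, and this remains true after averaging over the internal randomness.

Hence $d\ge0.32$, which means
$$T\ge0.32\Big(\frac{\sqrt n}{2\Lambda}\Big)^j .$$
Since $n=\lfloor H/(2j)\rfloor$ and $j\ge(L-3)/2$, the theorem follows. ∎
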